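# The worst-case number of iterations of the LP-Newton method on cones and zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LP-Newton method solves a linear programming problem (LP) by a sequence of Euclidean projections. Fujishige et al. project onto a zonotope, for LPs with bounded variables. Kitahara, Mizuno and Shi project onto a convex cone, for standard form LPs. They bound the number of projections by the number of faces of the cone, and they expect their version to need fewer projections.

We determine the worst-case number of projections of both versions, for $m$ equations, $n\ge m$ variables and data of unrestricted size. Up to a factor $2^{O(m)}$, it is $(n/m)^m$ for the zonotope and $(n/m)^{\lfloor m/2\rfloor}$ for the cone. Thus the face bound has the right order for every fixed $m$. We also give a bound in terms of angles instead of faces, which shows that neither version needs more than $2^n+1$ projections. Finally, on every standard form LP the cone version needs at most one projection more than the zonotope version run with sufficiently large artificial bounds. On some LPs the former needs at most two projections and the latter at least $(n/3m)^m$.

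**Keywords:** Linear programming, LP-Newton method, zonotope, worst-case complexity

## 1 Introduction

Fujishige et al. [5] introduced the LP-Newton method in the search for a strongly polynomial algorithm for linear programming. Their version, LPB-Newton method, handles LPs with bounded variables and projects onto a zonotope. Kitahara, Mizuno and Shi [6] gave LPS-Newton method, which handles standard form LPs and projects onto a cone. They proved that its number of iterations is at most the number of faces of the cone. Since a cone has far fewer faces than a zonotope, they expected it to take fewer iterations than LPB-Newton method.

Later work adds bisection [7] and extends the method to conic problems [13]. The projections are usually computed by the algorithms of Wolfe [15] and Wilhelmsen [14]. Exponential examples for algorithms of this type are given in [3, 4], but they concern the cost of a single projection. As for the number of projections, Li, Matsuno and Shi [8] prove a bound for a polar variant that is polynomial in the dimension and the bit length of rational data. It rests on an inequality familiar from Radzik's analysis of Newton's method [11]. For arbitrary real data, the bounds in [6, 8] count faces or active sets. Experiments show only a few iterations [5, 13], so one might suspect that such counts are far too pessimistic.

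In this paper, we show that in the worst case they have the right order for each fixed number of equations. Let $T_B(m,n)$ and $T_S(m,n)$ be the largest numbers of iterations of LPB-Newton method and LPS-Newton method over all inputs with $m$ equations and $n$ variables, in exact arithmetic. For all $n\ge m\ge1$ we prove

$$
\left\lfloor\frac{n+m}{2m}\right\rfloor^{m}\le T_B(m,n)\le 1+\sum_{i=0}^m\binom ni,
\qquad
\left\lfloor\frac nm\right\rfloor^{\lfloor m/2\rfloor}\le T_S(m,n)\le 2^{m+2}\binom n{\lfloor m/2\rfloor}.
$$

For fixed $m$ this gives $T_B=\Theta(n^m)$ and $T_S=\Theta(n^{\lfloor m/2\rfloor})$. The lower bounds also hold for projections that are accurate only within a prescribed factor. Their instances contain very long numbers, so they do not conflict with bounds in terms of bit length. We further confirm the expectation of [6], up to one iteration, on every standard form LP, provided LPB-Newton method is run with sufficiently large artificial bounds.

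The same two exponents are known for the number of vertices of a planar projection of a polytope, by Amenta and Ziegler [2], and of a planar section of a zonotope, by Rörig, Witte and Ziegler [12]. We borrow from these works the idea of traversing a smaller instance repeatedly, which also appears in Mairal and Yu [9]. Many vertices do not suffice for our purpose, because a Newton step can pass any number of them. We therefore place the vertices at widely separated scales, as Allamigeon et al. [1] do for interior point methods.

## 2 Zonotope, convex cone, and the LP-Newton method

### 2.1 A description of the two algorithms

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $b\in\mathbb R^m$ and $c,l,u\in\mathbb R^n$ with $l\le u$. We make no assumption on the rank of $A$. The two problems are

$$\max\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ l\le x\le u,\tag{1}$$

$$\max\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge0.\tag{2}$$

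Let $\bar A$ be $A$ with the row $c^T$ appended, and put

$$Z=\{\bar Ax\mid l\le x\le u\},\qquad K=\{\bar Ax\mid x\ge0\}.$$

We write $C$ for either set, $e$ for the last unit vector of $\mathbb R^{m+1}$, and $q(\gamma)=(b,\gamma)$. Both problems ask for the highest point of $C$ on the line $L=\{q(\gamma)\mid\gamma\in\mathbb R\}$. Let $z(\gamma)$ be the point of $C$ nearest to the *target* $q(\gamma)$, and define

$$p(\gamma)=q(\gamma)-z(\gamma),\qquad f(\gamma)=\|p(\gamma)\|,\qquad \rho(\gamma)=e^Tp(\gamma).$$

**LP-Newton method**

**Step 1:** Set $k=0$. If $C=Z$, let $\gamma_0=\max\{e^Tz\mid z\in Z\}$. If $C=K$, then $\gamma_0$ is part of the input and is meant to exceed the optimal value.

**Step 2:** Compute $z(\gamma_k)$. Stop if $\rho(\gamma_k)\le0$. If $C=K$, stop also when $p(\gamma_k)$ is parallel to $e$.

**Step 3:** Set
$$\gamma_{k+1}=\gamma_k-f(\gamma_k)^2/\rho(\gamma_k).\tag{3}$$
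Replace $k$ by $k+1$ and return to Step 2.

This is LPB-Newton method for $C=Z$ and LPS-Newton method for $C=K$. See [5, 6] for how the answer is read off at termination. An *iteration* is one execution of Step 2, that is, one projection.

### 2.2 The distance function and the dual function

For a nonempty face $G$ of $C$, let $Q_G$ be the orthogonal projection onto the orthogonal complement of the direction space of $G$. Put

$$\kappa(G)=\|Q_Ge\|^2 .$$

This is the squared sine of the angle between $L$ and $G$. The next lemma collects standard facts. The interpretation of (3) as a Newton step is due to [5].

**Lemma 1** *Let $C$ be any nonempty polyhedron.*

(a) *The function $\rho$ is continuous and has finitely many linear pieces. On each piece there is a face $G$ such that $\rho'=\kappa(G)$ and $\rho^2\le\kappa(G)f^2$. In particular, $\rho$ is nondecreasing.*

(b) *The function $f$ is convex, and $f'=\rho/f$ wherever $f>0$. Thus (3) is Newton's step for $f$.*

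(c) *If $\gamma\le\gamma'$ and $\rho(\gamma)>0$, then $\rho(\gamma')>0$, and the successor of $\gamma'$ under (3) is at least that of $\gamma$.*

**Proof:** Projection onto $C$ is continuous. The points that project into the relative interior of a face $G$ form a convex set, so they meet $L$ in an interval. On this interval $p(\gamma)=Q_G(q(\gamma)-z_G)$ for any fixed $z_G\in G$. Hence $\rho'=e^TQ_Ge=\kappa(G)$ and $|\rho|=|(Q_Ge)^Tp|\le\sqrt{\kappa(G)}\,f$. This proves (a).

The distance to $C$ is convex and has gradient $p/\|p\|$ outside $C$, which gives (b).

For (c), we have $\rho(\gamma')>0$ by (a). The tangent of $f$ at $\gamma'$ has value at most $f(\gamma)$ at $\gamma$, and its slope is at least $f'(\gamma)>0$. So its zero is not smaller than the zero of the tangent at $\gamma$. ■

For $y\in\mathbb R^m$, write $\hat y=(y,1)$ and $r(y)=\|\hat y\|$. The *dual function* is

$$\varphi(y)=\sup\{\hat y^Tz\mid z\in C\}-b^Ty.$$

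Write $s_+=\max\{s,0\}$. For problem (1) with $b=0$ and $0\le x_j\le1$ for all $j$, we have

$$\varphi(y)=\sum_{j=1}^n(a_j^Ty+c_j)_+ .\tag{4}$$

For problem (2), we have

$$\varphi(y)=\begin{cases}-b^Ty&\text{if }a_j^Ty+c_j\le0\text{ for all }j,\\ +\infty&\text{otherwise.}\end{cases}\tag{5}$$

By LP duality, if $\min\varphi$ is finite, then it is the optimal value $v^*$.

Suppose that $v^*$ is finite and $\gamma>v^*$. A *cut* is a closed half-space that contains $C$ but not $q(\gamma)$. Its *depth* is its distance from $q(\gamma)$. A cut contains $q(v^*)$, so its outer normal has a positive last coordinate. Hence it has the form

$$\{z\mid \hat y^Tz\le b^Ty+\gamma'\},\qquad \varphi(y)\le\gamma'<\gamma.\tag{6}$$

Its boundary meets $L$ at $q(\gamma')$, and its depth is $(\gamma-\gamma')/r(y)$. No cut has depth greater than $f(\gamma)$. The cut with normal $p(\gamma)$ whose boundary passes through $z(\gamma)$ attains this depth. In particular $\rho(\gamma)>0$, and Step 3 moves to the value $\gamma'$ of this cut.

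For $M\ge1$, we call a method *$M$-deep* if, whenever $\gamma_k>v^*$, it chooses a cut of depth at least $f(\gamma_k)/M$ and moves to $\gamma_{k+1}=\gamma'$. The LP-Newton method is $1$-deep.

## 3 The number of iterations

### 3.1 Upper bounds

We first show that every step, except possibly the last, passes a face whose angle with $L$ has a new value.

**Lemma 2** *Suppose that $\rho(\gamma_k)>0$ and $\rho(\gamma_{k+1})>0$. Then some face $G$ of $C$ satisfies*

$$0<f'(\gamma_{k+1})^2\le\kappa(G)<f'(\gamma_k)^2\le1.\tag{7}$$

**Proof:** Since $\rho$ is nondecreasing, $\rho$ and $f$ are positive on $[\gamma_{k+1},\gamma_k]$. Suppose that $\rho'\ge f'(\gamma_k)^2$ on every piece of this interval. Then (3) gives

$$\rho(\gamma_{k+1})\le\rho(\gamma_k)-\frac{\rho(\gamma_k)^2}{f(\gamma_k)^2}\cdot\frac{f(\gamma_k)^2}{\rho(\gamma_k)}=0,$$

which is a contradiction. So the face $G$ of some piece has $\kappa(G)<f'(\gamma_k)^2$.

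At a point $\gamma$ of that piece, Lemma 1 gives $\kappa(G)\ge f'(\gamma)^2\ge f'(\gamma_{k+1})^2$. The outer inequalities in (7) follow from $0<\rho\le f$. ■

**Theorem 1** *Let $C$ be a nonempty polyhedron, and let $\nu$ be the number of distinct values in $(0,1)$ that $\kappa$ takes on its faces. From any starting value, the iteration (3) reaches a target with $\rho\le0$ within $\nu+2$ projections.*

**Proof:** Otherwise $\rho(\gamma_k)>0$ for $k=0,\dots,\nu+1$. Apply Lemma 2 for $k=0,\dots,\nu$. The intervals $[f'(\gamma_{k+1})^2,f'(\gamma_k)^2)$ are disjoint subsets of $(0,1)$, and each contains a value of $\kappa$. This gives $\nu+1$ distinct values, a contradiction. ■

**Corollary 1** *Let $n\ge m\ge1$. Both $T_B(m,n)$ and $T_S(m,n)$ are at most $1+\sum_{i=0}^m\binom ni$, and hence at most $2^n+1$. Moreover,*

$$T_S(m,n)\le2^{m+2}\binom n{\lfloor m/2\rfloor}.$$

**Proof:** The direction space of a face of $Z$ or $K$ is spanned by columns of $\bar A$. If $0<\kappa(G)<1$, its dimension is between $1$ and $m$. Hence $\nu\le\sum_{i=1}^m\binom ni$, which gives the first claim.

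For the second, we use the asymptotic upper bound theorem [10, Proposition 5.5.2]. It states that a $d$-dimensional polytope with $n$ vertices has at most $2^{d+1}\binom n{\lfloor d/2\rfloor}$ proper faces. Modulo its lineality space, $K$ is either a point or the cone over a polytope of dimension at most $m$ with at most $n$ vertices. Allowing for two improper faces, we obtain

$$\nu+2\le2^{m+1}\binom n{\lfloor m/2\rfloor}+4\le2^{m+2}\binom n{\lfloor m/2\rfloor}.\qquad■$$

A zonotope with $n$ generators can have $3^n$ faces. Theorem 1 improves on this count because parallel faces contribute only once.

### 3.2 Staircases

Fix a positive integer $M$ and put $\Lambda=10M$. Let $\psi:\mathbb R\to\mathbb R$ be convex, have finitely many linear pieces, and vanish for all large arguments. Then $\psi$ is nonnegative and nonincreasing. Let $\delta^-(t)$ and $\delta^+(t)$ be the absolute values of its left and right derivatives at $t$.

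We call $\psi$ a *staircase with $N$ steps* if there are points $1\le t_1<\dots<t_N$ with

$$t_{i+1}>\Lambda t_i\quad(1\le i<N),\qquad \delta^-(t_i)>\Lambda\,\delta^+(t_i)\quad(1\le i\le N).\tag{8}$$

Other breakpoints are allowed.

The *profile* of an LP is the function $\psi(t)=\min\{\varphi(y)\mid y_1=t\}$. The next lemma shows that one iteration cannot pass more than one step of the profile.

**Lemma 3** *Suppose that the profile of (1) or (2) is a staircase with $N$ steps. Then $v^*=0$. Moreover, after equations $2,\dots,m$ are multiplied by a sufficiently large constant, every $M$-deep method with $\gamma_0\ge\psi(0)$ satisfies $\gamma_k>0$ for $k=0,\dots,N-1$. In particular, the LP-Newton method with $\gamma_0\ge\psi(0)$ makes at least $N$ iterations.*

**Proof:** We have $v^*=\min\psi=0$. For each $i$, choose $y^i$ with $y^i_1=t_i$ and $\varphi(y^i)=\psi(t_i)$.

Multiplying equations $2,\dots,m$ by a constant leaves $\psi$ unchanged and divides coordinates $2,\dots,m$ of each $y^i$ by that constant. Since $t_i\ge1$, a large constant gives

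$$r(y^i)\le2t_i\quad\text{for all }i,\qquad\qquad r(y)\ge y_1\quad\text{for all }y.\tag{9}$$

Put $\tau_0=0$ and $\tau_i=5Mt_i$. We claim that for $1\le i\le N$, a value $\gamma\ge\psi(\tau_{i-1})$ is positive and its successor $\gamma'$ satisfies $\gamma'\ge\psi(\tau_i)$. The assertion on $\gamma_k$ then follows by induction.

Let $\delta=\delta^-(t_i)>0$ and $B=\gamma-\psi(t_i)$. By (8), we have $\tau_{i-1}\le t_i/2$. Convexity therefore gives

$$B\ge\delta\,(t_i-\tau_{i-1})\ge\delta t_i/2>0.\tag{10}$$

In particular $\gamma>0$. The cut (6) with $y=y^i$ and $\gamma'=\psi(t_i)$ has depth $B/r(y^i)$. By (9),

$$f(\gamma)\ge\frac B{2t_i}.\tag{11}$$

Now consider any cut (6) with $\gamma'<\psi(\tau_i)$. We have $\psi(y_1)\le\varphi(y)\le\gamma'<\psi(\tau_i)$, so $y_1>\tau_i$. To the right of $t_i$, the function $\psi$ decreases at a rate of at most $\delta/\Lambda$. Hence

$$\gamma'\ge\psi(y_1)\ge\psi(t_i)-\delta y_1/\Lambda.$$

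By (9), (10) and (11), the depth of this cut is

$$\frac{\gamma-\gamma'}{r(y)}\le\frac B{y_1}+\frac\delta\Lambda<\frac B{5Mt_i}+\frac{2B}{10Mt_i}<\frac B{2Mt_i}\le\frac{f(\gamma)}M.$$

An $M$-deep method cannot choose it. This proves the claim.

Finally, suppose that the LP-Newton method stops at $\gamma_k$. Then either $\gamma_k=v^*$, or $p(\gamma_k)$ is a positive multiple of $e$ and (3) would give $\gamma_{k+1}=v^*$. In both cases $k\ge N-1$, so at least $N$ projections have been computed. ■

### 3.3 Proof of the lower bounds

We next multiply the number of steps of a staircase $\psi(v)$ by $k$. In the $(t,v)$-plane we draw a sawtooth with $k$ rising sides, each much wider than the one before. A penalty holds $v$ on these sides as $t$ increases, so the steps of $\psi$ are traversed $k$ times. The penalty can be written in two ways, one for each form of LP.

**Lemma 4** *Let $\psi$ be a staircase with $N$ steps, and let $k\ge1$. There are affine functions $\lambda_1,\dots,\lambda_{2k-1}$ of $(t,v)$ and a number $W>0$ with the following property. Put*

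$$H_B=\sum_{j=1}^{2k-1}(\lambda_j)_+,\qquad H_S=\max_{1\le i\le2k}\ \sum_{j=i}^{2k-1}\lambda_j,$$

*where the empty sum is zero. Then, for either choice $H\in\{H_B,H_S\}$, the function*

$$\Psi(t)=\min_{v\in\mathbb R}\ \{\psi(v)+W\,H(t,v)\}$$

*is a staircase with $kN$ steps. If $\psi$ has rational coefficients, the $\lambda_j$ and $W$ can be chosen rational.*

**Proof:** Let $v_1<\dots<v_N$ be the steps of $\psi$. Put $V=v_N+1$, and let $W$ be the largest absolute value of a slope of $\psi$. For an integer $R\ge2(V+1)$, to be chosen large, define

$$s_0=0,\qquad h_i=R^{2i-2},\qquad s_i=R^{2i-1}\qquad(i\ge1).$$

The rising and falling sides of the sawtooth are

$$U_i(t)=\frac{t-s_{i-1}}{h_i}\quad(1\le i\le k),\qquad D_i(t)=2V\Bigl(1-\frac t{s_i}\Bigr)\quad(1\le i\le k-1).$$

Set

$$\lambda_{2i-1}=v-U_i(t),\qquad\lambda_{2i}=D_i(t)-v.$$

We have $0\le H_S\le H_B$. So $\Psi$ is the minimum over $v$ of a nonnegative convex piecewise linear function. The minimum is attained, and $\Psi$ is convex and piecewise linear. If we fix $v$ with $\psi(v)=0$, then all $\lambda_j(t,v)$ are negative for large $t$. Hence $\Psi$ vanishes for large $t$.

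*The value of $\Psi$ on a rising side.* Let $I_i=[s_{i-1},\,s_{i-1}+Vh_i]$, which $U_i$ maps onto $[0,V]$. The sum

$$P_i(t)=\sum_{j=2i}^{2k-1}\lambda_j=\sum_{j=i}^{k-1}\bigl(D_j(t)-U_{j+1}(t)\bigr)$$

does not depend on $v$. We show that

$$\Psi(t)=\psi(U_i(t))+W\,P_i(t)\qquad\text{for }t\in I_i.\tag{12}$$

Two of the sums in $H_S$ are $P_i$ and $P_i+\lambda_{2i-1}$. Thus $H\ge P_i(t)+(v-U_i(t))_+$ for every $v$. Since $\psi$ is nonincreasing and $W$-Lipschitz, we also have

$$\psi(v)+W\,(v-U_i(t))_+\ge\psi(U_i(t)).$$

This proves "$\ge$" in (12).

For the reverse inequality, take $v=U_i(t)\in[0,V]$, so that $\lambda_{2i-1}=0$.

- Let $j<i$. Then $t\ge s_{i-1}\ge s_j$ and $h_j\le h_i$. Hence $D_j(t)\le0\le v$ and $U_j(t)\ge v$.
- Let $i\le j\le k-1$. Then $t\le(V+1)h_i\le s_i/2\le s_j/2$. Hence $D_j(t)\ge V\ge v$ and $U_{j+1}(t)\le0\le v$.

So $\lambda_1,\dots,\lambda_{2i-2}$ are nonpositive, and $\lambda_{2i},\dots,\lambda_{2k-1}$ are nonnegative. Therefore $H\le H_B=P_i(t)$ at this point, and (12) follows.

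*The steps of $\Psi$.* Consider the $kN$ points

$$t_{i,j}=s_{i-1}+h_iv_j\qquad(1\le i\le k,\ 1\le j\le N).$$

Each $t_{i,j}$ is an interior point of $I_i$, and $t_{1,1}=v_1\ge1$. Since $s_{i-1}/h_i\le1/R$, the ratio $t_{i,j+1}/t_{i,j}$ tends to $v_{j+1}/v_j>\Lambda$ as $R\to\infty$. For consecutive intervals,

$$t_{i+1,1}\ge h_{i+1}=Rs_i>R\,t_{i,N}.$$

Thus the first condition in (8) holds for large $R$.

The slope of $P_i$ is $-\varepsilon_i$, where

$$0\le h_i\varepsilon_i=\sum_{j=i}^{k-1}\Bigl(\frac{2Vh_i}{s_j}+\frac{h_i}{h_{j+1}}\Bigr)\le\frac{k(2V+1)}R.$$

By (12), the absolute values of the one-sided slopes of $\Psi$ at $t_{i,j}$ are

$$\frac{\delta^\pm(v_j)+Wh_i\varepsilon_i}{h_i},$$

where $\delta^\pm$ refers to $\psi$. The inequalities $\delta^-(v_j)>\Lambda\delta^+(v_j)$ are strict, and $h_i\varepsilon_i\to0$ as $R\to\infty$. So the second condition in (8) also holds for large $R$. ■

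**Theorem 2** *Let $n\ge m\ge1$, and let $M$ be a positive integer.*

(a) *Put $N=\lfloor(n+m)/(2m)\rfloor^m$. There is a rational instance of (1) with $b=0$, bounds $0\le x_j\le1$ and optimal value $0$, on which LPB-Newton method makes at least $N$ iterations. Each column of its matrix $A$ has at most two nonzero entries.*

(b) *Let $m\ge2$ and put $N=\lfloor n/m\rfloor^{\lfloor m/2\rfloor}$. There is a rational instance of (2) with optimal value $0$, on which LPS-Newton method makes at least $N$ iterations for every sufficiently large $\gamma_0$.*

*On these instances, every $M$-deep method with the same starting value has $\gamma_k>v^*$ for all $k<N$.*

**Proof:** Put $\theta=2\Lambda$. For $k\ge1$, let

$$\psi_1(t)=\sum_{j=1}^k(1-\theta^{-j}t)_+=\max_{1\le i\le k+1}\ \sum_{j=i}^k(1-\theta^{-j}t).\tag{13}$$

The two expressions agree because the positive terms form a final segment of the sum. At $t=\theta^j$ we have $\delta^-=\sum_{i=j}^k\theta^{-i}>\theta\,\delta^+$. So $\psi_1$ is a staircase with $k$ steps.

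(a) Let $k=\lfloor(n+m)/(2m)\rfloor$. The first expression in (13) has the form (4), with one row and $k$ columns. Suppose that $\varphi(y)$ has the form (4) and has profile $\psi$. Then

$$\varphi(y)+W\,H_B(t,y_1),$$

with $t$ as the new first coordinate, has the form (4) and has the profile $\Psi$ of Lemma 4. It uses one more row and $2k-1$ more columns. Each new column involves only the coordinates $t$ and $y_1$.

After $m-1$ such extensions, we have $m$ rows and a staircase with $k^m$ steps. The number of columns is at most $(2k-1)m\le n$. We add zero columns to reach $n$, which does not change the profile. LPB-Newton method starts at $\gamma_0=\varphi(0)\ge\psi(0)$, so Lemma 3 applies.

(b) Let $k=\lfloor n/m\rfloor$ and $d=\lfloor m/2\rfloor$. Any linear function restricted to a polyhedron has the form (5), with one column for each inequality. Start with the variables $(t,w)$, the objective $w$, and the $k+1$ inequalities stating that $w$ is at least each sum in the second expression of (13). The profile is $\psi_1$.

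Suppose that $\varphi(y)$ has the form (5) and has profile $\psi$. Introduce two new variables $t$ and $w$, with $t$ first. Add $Ww$ to the objective, and impose

$$w\ge\sum_{j=i}^{2k-1}\lambda_j(t,y_1)\qquad(i=1,\dots,2k).$$

The new profile is the function $\Psi$ of Lemma 4 for $H=H_S$. This extension uses two more rows and $2k$ more columns.

After $d-1$ extensions, we have $2d$ rows and a staircase with $k^d$ steps. The number of columns is at most $2kd\le n$. We add zero columns, and a zero equation if $m$ is odd. Lemma 3 applies to every $\gamma_0\ge\psi(0)$. ■

The two exponents come from the two forms of the penalty. A bounded variable supplies a term $(\lambda)_+$ directly. In the standard form, each extension needs a second row to represent a maximum.

**Theorem 3** *For all $n\ge m\ge1$,*

$$
\left\lfloor\frac{n+m}{2m}\right\rfloor^{m}\le T_B(m,n)\le 1+\sum_{i=0}^m\binom ni,
\qquad
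\left\lfloor\frac nm\right\rfloor^{\lfloor m/2\rfloor}\le T_S(m,n)\le 2^{m+2}\binom n{\lfloor m/2\rfloor}.
$$

*Consequently $T_B(m,n)$ and $T_S(m,n)$ are within a factor $2^{O(m)}$ of $(n/m)^m$ and $(n/m)^{\lfloor m/2\rfloor}$, respectively.*

**Proof:** Combine Corollary 1 and Theorem 2. The lower bound on $T_S(1,n)$ is trivial. For the last statement, use

$$\left\lfloor\frac{n+m}{2m}\right\rfloor\ge\frac n{3m},\qquad\left\lfloor\frac nm\right\rfloor\ge\frac n{2m},\qquad\sum_{i=0}^d\binom ni\le\Bigl(\frac{\mathrm e\,n}d\Bigr)^d\quad(1\le d\le n),$$

where $\mathrm e$ is Euler's number, together with $\lfloor m/2\rfloor\ge m/3$ for $m\ge2$. ■

For example, $T_B(m,3m)\ge2^m$ and $T_S(m,2m)\ge2^{\lfloor m/2\rfloor}$. Neither method would be strongly polynomial even if a projection had unit cost.

**Remark 1** Suppose that the ratio of a norm to the Euclidean norm varies by a factor of at most $M$. A deepest cut in that norm has Euclidean depth at least $f/M$. Since $M$ is arbitrary, Theorem 2 covers every fixed norm. It also covers changing norms whose distortion is bounded by a function of $m$, $n$ and the iteration number.

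**Remark 2** Making the rows of $\bar A$ orthonormal does not help either. It replaces $r(y)$ by $\|\bar A^T\hat y\|$ in the formula for the depth, and the proof of Lemma 3 uses $r$ only through (9). Append one column $(-\omega,0,\dots,0)^T$ to $\bar A$. This leaves $\varphi$ unchanged for $y_1\ge0$ and does not decrease it elsewhere. For large $\omega$, the function $\|\bar A^T\hat y\|/\omega$ satisfies (9). So the same lower bounds hold with one additional variable.

### 3.4 A comparison of the two algorithms

To run both methods on the same problem (2), we give LPB-Newton method the artificial bounds $0\le x_j\le U$.

**Theorem 4** *Let $n\ge m\ge1$.*

(a) *Fix any instance of (2) and any starting value for LPS-Newton method. For all sufficiently large $U$, LPS-Newton method makes at most one iteration more than LPB-Newton method.*

(b) *There is an instance of (2) whose optimal value is not affected by the bounds, with the following property. LPS-Newton method makes at most two iterations from every $\gamma_0>v^*$, while LPB-Newton method makes at least $(n/3m)^m$ iterations for every $U>0$.*

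(c) *We have $T_S(m,n)\le T_B(m,n)+1$ and $T_S(m,n)\le4\cdot9^m\sqrt{T_B(m,n)}$.*

**Proof:** (a) Let $\gamma_0,\dots,\gamma_{T-1}$ be the values generated by LPS-Newton method. We may assume $T\ge3$. Take $U$ so large that $Z$ contains the $T$ projections onto $K$. Since $Z\subseteq K$, these are also the projections onto $Z$. Hence $f$, $\rho$ and the step (3) agree for the two sets at these targets.

Let $\gamma'_0,\gamma'_1,\dots$ be the values generated by LPB-Newton method. From (3) and $0<\rho\le f$, we obtain

$$\gamma_1\le\gamma_0-\rho(\gamma_0)=e^Tz(\gamma_0)\le\gamma'_0 .$$

Suppose that $\gamma'_k\ge\gamma_{k+1}$ and $k+1\le T-2$. Then $\rho(\gamma_{k+1})>0$. By Lemma 1(c) applied to $Z$, LPB-Newton method does not stop at $\gamma'_k$, and $\gamma'_{k+1}\ge\gamma_{k+2}$. By induction, it makes at least $T-1$ iterations.

(b) Take $A$ and $c$ from Theorem 2(a), with $b=0$. Since $\min\varphi=0$ in (4), some $y$ satisfies $a_j^Ty+c_j\le0$ for all $j$. So (2) has optimal value $0$, attained at $x=0$, and the bounds do not affect it.

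Changing $U$ multiplies $Z$ and the starting value by a common factor and maps $L$ to itself. Hence LPB-Newton method makes the same number of iterations for every $U>0$, and this number is at least $(n/3m)^m$.

For the cone, $p(\gamma_0)$ is orthogonal to $z(\gamma_0)$. Thus $f(\gamma_0)^2=p(\gamma_0)^Tq(\gamma_0)=\gamma_0\,\rho(\gamma_0)$, and (3) gives $\gamma_1=0$. LPS-Newton method stops there at the latest.

(c) The first inequality follows from (a). For the second, the function $x\mapsto(\mathrm en/x)^x$ is increasing on $(0,n]$, so $\binom n{\lfloor m/2\rfloor}\le(2\mathrm en/m)^{m/2}$. Theorem 3 then gives

$$T_S\le4\,(22n/m)^{m/2},\qquad T_B\ge(n/3m)^m.$$

Hence $T_S\le4\cdot66^{m/2}\sqrt{T_B}\le4\cdot9^m\sqrt{T_B}$. ■

The assumption that $U$ is large matters in (a). We make no claim about a problem for which tight bounds on the variables are known.

## 4 Conclusion

For $n\ge m$, we have determined the worst-case numbers of iterations of the two LP-Newton methods up to a factor $2^{O(m)}$. For each fixed $m$, they are $\Theta(n^m)$ for the zonotope and $\Theta(n^{\lfloor m/2\rfloor})$ for the cone. The face bound of Kitahara, Mizuno and Shi therefore has the right order. Their expectation that the cone is the better choice holds in the senses stated in Theorem 4.

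Two questions remain. The first is the factor $2^{O(m)}$. In terms of $n$ alone, the worst case of LPB-Newton method lies between $2^{\lfloor n/3\rfloor}$ and $2^n+1$, and we do not know the correct base. The second concerns methods that move the target beyond the cut, for example by bisection as in [7]. Our lower bounds do not cover them, and their worst-case order for fixed $m$ may be different.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* 223 (1999) 57–90.

[3] J. A. De Loera, J. Haddock and L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM Journal on Computing* 49 (2020) 138–169.

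[4] Y. Disser and N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680 (2026).

[5] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, Zonotopes and the LP-Newton method, *Optimization and Engineering* 10 (2009) 193–205.

[6] T. Kitahara, S. Mizuno and J. Shi, The LP-Newton method for standard form linear programming problems, *Operations Research Letters* 41 (2013) 426–429.

[7] T. Kitahara and N. Sukegawa, A simple projection algorithm for linear programming problems, *Algorithmica* 81 (2019) 167–178.

[8] Y. Li, Y. Matsuno and J. Shi, Row-polar LP-Newton for linear programming with corral repair, arXiv:2609.13755 (2026).

[9] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, *Proceedings of the 29th International Conference on Machine Learning* (2012), arXiv:1205.0079.

[10] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

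[11] T. Radzik, Newton's method for fractional combinatorial optimization, *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science* (1992) 659–669.

[12] T. Rörig, N. Witte and G. M. Ziegler, Zonotopes with large 2D-cuts, *Discrete & Computational Geometry* 42 (2009) 527–541.

[13] M. Tanaka and T. Okuno, Extension of the LP-Newton method to conic programming problems via semi-infinite representation, *Numerical Algorithms* 86 (2021) 1285–1302.

[14] D. R. Wilhelmsen, A nearest point algorithm for convex polyhedral cones and applications to positive linear approximation, *Mathematics of Computation* 30 (1976) 48–57.

[15] P. Wolfe, Finding the nearest point in a polytope, *Mathematical Programming* 11 (1976) 128–149.
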